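\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ov}{\overline}
\newcommand{\tod}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\begin{center}
{\Large A Sharp Threshold for Efficient Tail Index Inference under Random Censoring and Heavier-Tailed Contamination}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\textbf{Abstract}

We determine when inference on the tail index $\gamma_1$ of randomly right-censored Pareto-type data can be protected against heavier-tailed outliers without loss of efficiency. Let $p\in(0,1)$ be the proportion of uncensored extremes. Above a threshold at which the second-order bias is negligible, let the outliers follow asymptotically a mixture of Pareto laws with tail indices at least $\gamma_0\in(\gamma_1,\infty)$. Put $\rho=p(1-\gamma_1/\gamma_0)$ if they enter before censoring and $\rho=1-p\gamma_1/\gamma_0$ if they enter after it. If $\rho>1/2$ and the tails have power-rate remainders, a weighted Hill-type estimator keeps the efficient limit law of the uncontaminated problem with $k^{1/2+c}$ outliers among $k$ exceedances, for some $c>0$. If $\rho<1/2$, no estimator is uniformly $\sqrt k$-consistent once the number of outliers may exceed the order $\sqrt k$. For known $\gamma_0$ and compact parameter ranges, we also study lower confidence limits that are asymptotically valid for every contamination proportion. The supremum of their efficiency on clean data is $\min\{1,\rho/(1-\rho)\}^2$. This follows from a formula that covers every compact convex class of heavier-tailed contaminants. When $p<1/2$, such protection always costs efficiency for the Pareto mixtures before censoring, and never does after censoring.

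\section{\textbf{Introduction}}\label{sec1}

Large insurance claims and long survival times are often incompletely observed, and some of the recorded values may not come from the population under study. The two difficulties interact. An outlier is recognized by its size, and its size is what censoring hides.

Let $X$ and $C$ be independent positive random variables with continuous cumulative distribution functions (cdfs) $F$ and $G$. We observe $n$ independent copies of the record
\[
(Z,\delta):=\left(\min\{X,C\},\ \mathbb{I}_{\{X\le C\}}\right).
\]
The tails $\ov F:=1-F$ and $\ov G:=1-G$ are of Pareto type, that is, regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$. The limiting proportion of uncensored extremes is $p:=\gamma_2/(\gamma_1+\gamma_2)$, and the target is $\gamma_1$.

The adapted Hill estimator studied by \citet{EFG} has asymptotic variance $\gamma_1^2/p$, which is the information bound in the strict Pareto model. Kaplan--Meier and Nelson--Aalen integrals were developed by \citet{WW}, \citet{BWW}, \citet{BR} and \citet{MNS}. Their Hill-type versions are asymptotically normal for $p>1/2$, and \citet{NGM} recently gave a powered version that covers all $p$. These results concern uncontaminated samples.

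On the robust side, the minimum density power divergence (MDPD) method of \citet{Basu} was applied to complete extremes by \citet{KL} and \citet{DGG13}, and to conditional censored extremes by \citet{DGG21}. \citet{GNM} combined it with the Nelson--Aalen estimator and studied its limit law on clean data with $p>1/2$. They examined by simulation the trade-off between efficiency and robustness when $F$ is replaced, before censoring, by
\begin{equation}\label{mix}
(1-\epsilon)F+\epsilon F_c,\qquad F_c\text{ of Pareto type with index }\gamma_c>\gamma_1 .
\end{equation}
They set contamination after censoring aside as ill-posed for their approach, and left the case $p\le1/2$ open.

This paper asks whether that trade-off is necessary. For arbitrary contamination it is, and only $O(\sqrt k)$ outliers among $k$ observations are compatible with the rate $k^{-1/2}$ \citep{Rieder94}. In complete samples, trimming tolerates $o(k)$ outliers if they occupy the top order statistics \citep{BKS}. Neither result settles model \eqref{mix}, whose outliers have some structure but are spread through all the exceedances.

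We show that, for contaminating indices $\gamma_c\ge\gamma_0$, the answer depends on the single number
\begin{equation}\label{rho}
\rho:=\begin{cases}
p\,(1-\gamma_1/\gamma_0)&\text{for contamination before censoring,}\\
1-p\,\gamma_1/\gamma_0&\text{for contamination after censoring.}
\end{cases}
\end{equation}
The inequality $\rho\ge1/2$ says that the \emph{observed} outliers have a tail index at least twice that of the \emph{observed} clean data. Above this threshold, the far tail reveals the contamination accurately enough to cancel its effect on the other exceedances. Below it, contamination can imitate a change in $\gamma_1$. Censoring makes the first situation harder to reach for outliers that pass through it, and easier for those that bypass it.

Several ingredients are borrowed. Our estimators solve martingale estimating equations of the kind discussed by \citet{Hjort}. Information bounds over tangent cones are due to \citet{vdV89} and \citet{Rieder00}, and adaptation of confidence limits over convex sets in Gaussian models was analyzed by \citet{CL} and \citet{AK}. It is known that the Fisher information for a mixing weight can be infinite in exponential mixtures \citep{LCM}, and related integrability conditions occur in cure models \citep{MZ}. The factor $(1-\rho)^2/\rho^2$ is familiar, for negative $\rho$, from bias reduction \citep{FH}. For an unknown contamination proportion, \citet{LG} and \citet{WCG} showed that confidence intervals for a Gaussian mean lose the parametric rate. Under heavier-tailed contamination we find that the rate is kept, and we compute the optimal constant.

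Section \ref{sec2} describes the contamination schemes and the estimators. Section \ref{sec3} states the results. Section \ref{sec4} evaluates them on the designs of \citet{GNM}, and Section \ref{sec5} concludes. The proofs are in Section \ref{sec6}, and the lemmas they use are in Appendix A.

\section{\textbf{Contamination schemes and weighted estimators}}\label{sec2}

\subsection{Contamination schemes}

The $n$ records are independent. With probability $1-\epsilon_n$ a record is clean, and comes from $F_n$ censored by $G_n$. Otherwise it is an outlier. In the \emph{pre-censoring} scheme an outlier is a draw from a cdf $F_{c,n}$, censored independently by $G_n$. In the \emph{post-censoring} scheme the outlying pair $(Z,\delta)$ is drawn directly. The laws may depend on $n$, which expresses the uniformity needed for optimality statements.

Fix deterministic thresholds $u_n$. A record with $Z>u_n$ yields the \emph{exceedance} $(T,\delta)$, where $T:=\log(Z/u_n)$. Let $N$ be the number of exceedances. Given $N$, they are independent with law
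\[
\Pi_n=(1-\eta_n)P_n+\eta_nR_n ,
\]
where $P_n$ and $R_n$ are the laws of a clean and an outlying exceedance. Thus $\eta_n$ is the proportion of outliers among the exceedances. The expected number of clean exceedances is
\[
k=k_n:=n(1-\epsilon_n)\ov F_n(u_n)\ov G_n(u_n).
\]

Write $\theta:=1/\gamma_1$, $\mu:=1/\gamma_2$ and $a:=\theta+\mu$, so that $p=\theta/a$. Let $P_{\theta,\mu}$ be the law of an exponential variable of rate $\theta$ censored by an independent one of rate $\mu$. Laws of exceedances are viewed on the one-point compactification $E$ of $[0,\infty)\times\{0,1\}$, with the weak topology. For such a law $R$, put $\ov R(t):=R(T>t)$ and let $R^{(j)}$ be its restriction to $[0,\infty)\times\{j\}$. When $R^{(1)}$ and $R^{(0)}$ have densities, their ratios to $\ov R$ are the \emph{failure hazard} and the \emph{censoring hazard} of $R$.

A \emph{class of contaminants} $\mathcal Q$ is a nonempty compact convex set of laws. Before censoring, its members are laws on $[0,\infty]$ of the latent log-excess, and $\mathcal R_\mu$ denotes the set of laws obtained by censoring them at rate $\mu$. After censoring, its members are laws on $E$, and $\mathcal R_\mu:=\mathcal Q$.

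Let $\Gamma_1,\Gamma_2\subset(0,\infty)$ be compact intervals. A sequence of models is \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(A1)] $F_n$ and $G_n$ are continuous and of Pareto type, with tail indices $\gamma_{1,n}\in\Gamma_1$ and $\gamma_2\in\Gamma_2$. Moreover $\gamma_{1,n}\to\gamma_1$ and $k\to\infty$.
\item[(A2)] With $\theta_n:=1/\gamma_{1,n}$, locally uniformly in $t\ge0$,
\[
\frac{\ov F_n(u_ne^t)}{\ov F_n(u_n)}=e^{-\theta_nt}+o(k^{-1/2}),\qquad
\frac{\ov G_n(u_ne^t)}{\ov G_n(u_n)}=e^{-\mu t}+o(1).
\]
\item[(A3)] Every limit point of $R_n$ lies in $\mathcal R_\mu$. (If $\eta_n=0$, take any $R_n\in\mathcal R_\mu$.)
\end{itemize}
There is no further restriction on $\epsilon_n$ or $\eta_n$. For fixed $F$ and $G$ and $u_n\to\infty$, (A2) is the usual requirement of negligible bias. A \emph{reference sequence} is an uncontaminated admissible sequence with $\gamma_{1,n}=\gamma_1$ in which both remainders in (A2) vanish. Strict Pareto laws give an example.

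\subsection{Heavier-tailed classes}

Let $\max\Gamma_1<\gamma_0\le\infty$ and $\kappa_0:=1/\gamma_0$. The \emph{Pareto class} $\mathcal P(\gamma_0)$ consists of all mixtures of exponential laws with rates $\kappa\in[0,\kappa_0]$, where $\kappa=0$ stands for the point mass at $\infty$. After censoring, each component carries an independent Bernoulli indicator with an arbitrary parameter $\pi\in[0,1]$.

If $u_n\to\infty$, then (A3) holds for this class with every fixed Pareto-type $F_c$ of index $\gamma_c\ge\gamma_0$. It also holds for gross outliers, whose ratio to $u_n$ tends to infinity. These correspond to $\gamma_0=\infty$.

A sequence that is admissible for $\mathcal P(\gamma_0)$ is called \emph{$\zeta$-regular} if two more conditions hold. First, the remainders in (A2) are $O(k^{-1/2-\zeta})$ and $O(k^{-\zeta})$, uniformly in $t\ge0$. Second, $R_n$ is within $O(k^{-\zeta})$ of $\mathcal R_\mu$ in the Kolmogorov distance
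\[
\sup_{t\ge0,\ j=0,1}\big|R^{(j)}[0,t]-R'^{(j)}[0,t]\big| .
\]
This is the case if $\ov F$, $\ov G$ and $\ov F_c$ are power functions up to factors $1+O(x^{-\tau})$, with $\tau>0$ and $k^{1/2+\zeta}=O(u_n^{\tau})$. Burr and Fr\'echet tails are of this form.

We also consider the much larger class $\mathcal S(\gamma_0)$ of all laws that give mass at least $e^{-\kappa_0t}$ to log-excesses in $[t,\infty]$, for every $t$. After censoring, its indicators are arbitrary. Both classes satisfy
\begin{itemize}
\item[(H)] there is $\kappa_*\in(0,1/\max\Gamma_1)$ such that $\int e^{\kappa_*t}\,dQ=\infty$ for every $Q\in\mathcal Q$.
\end{itemize}

\subsection{Weighted estimators of $\gamma_1$}

For a weight function $w$ on $[0,\infty)$, set $W(t):=\int_0^tw$ and
\[
\widehat\gamma_w:=\frac{\sum_{i=1}^NW(T_i)}{\sum_{i=1}^N\delta_iw(T_i)},\qquad
\psi_{w,\theta}(t,\delta):=\delta w(t)-\theta W(t).
\]
The choice $w\equiv1$ gives the adapted Hill estimator. In general,
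\begin{equation}\label{lin}
\frac{\gamma_{1,n}}{\widehat\gamma_w}-1=\frac{\sum_{i}\psi_{w,\theta_n}(T_i,\delta_i)}{\theta_n\sum_{i}W(T_i)} .
\end{equation}
A contaminant $R$ acts on this equation through its \emph{residual measure} $\sigma_R$. For bounded $w$ with compact support, Fubini's theorem gives
\begin{equation}\label{res}
\int\psi_{w,\theta}\,dR=\int w\,d\sigma_R,\qquad\text{where }\ \sigma_R(dt):=R^{(1)}(dt)-\theta\,\ov R(t)\,dt .
\end{equation}
For a component of rate $\kappa$ in the Pareto class,
\begin{equation}\label{comp}
\sigma_R(dt)=-(\theta-\pi\kappa)e^{-st}\,dt,
\end{equation}
with $s=\kappa+\mu$ and $\pi=1$ before censoring, and $s=\kappa$ after it. In both schemes the largest value of $s$ is $(1-\rho)a$.

Let $\nu(dt):=\theta e^{-at}dt$, a measure of mass $p$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$. We call $R\in\mathcal R_\mu$ \emph{concealed} if $\sigma_R=g_R\,\nu$ with $g_R\in L^2(\nu)$. Define
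\begin{equation}\label{eff}
e_L:=\frac1p\inf\|1+\lambda g_R\|^2,\qquad e_U:=\frac1p\inf\|1-\lambda g_R\|^2,
\end{equation}
where the infima run over $\lambda\ge0$ and concealed $R$. If no law is concealed, set $e_L=e_U=1$.

\section{\textbf{Efficiency under contamination}}\label{sec3}

\begin{theorem}\label{TH1}
\textup{(Point estimation)} Let $\mathcal Q=\mathcal P(\gamma_0)$, in either scheme.

$(i)$ Fix $\rho_0\in(1/2,1)$ and $\zeta\in(0,1/2]$. There are $c>0$ and an estimator $\widehat\gamma$ based on the exceedances, both depending only on $\rho_0$ and $\zeta$, such that
\[
\sqrt k\,(\widehat\gamma-\gamma_{1,n})\tod\mathcal N(0,\gamma_1^2/p)
\]
along every $\zeta$-regular sequence with $\rho\ge\rho_0$ and $\eta_n=O(k^{-1/2+c})$.

$(ii)$ Suppose that $\gamma_0<\infty$, $\gamma_1$ is interior to $\Gamma_1$ and $\rho<1/2$. For every estimator $\widetilde\gamma$ and every sequence $M_n\to\infty$, there are $h_n\to\infty$ and an admissible sequence with $\eta_n\le M_n/\sqrt k$ such that
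\[
\liminf_{n\to\infty}\Prob\big(\sqrt k\,|\widetilde\gamma-\gamma_{1,n}|>h_n\big)\ge1/2 .
\]
This sequence is $\zeta$-regular for every $\zeta$, and its $k$ can be taken equivalent to that of any given reference sequence.
\end{theorem}

Above the threshold, polynomially more than $\sqrt k$ outliers leave the efficient limit law unchanged. The estimator does not need to know $p$, the number of outliers, or the stage at which they entered. Below the threshold, the $\sqrt k$ barrier of arbitrary contamination remains.

We now allow any amount of contamination. Fix $\beta\in(0,1)$ and put $z:=\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard normal cdf. A lower confidence limit $L_n>0$ is \emph{honest} if
\[
\liminf_{n\to\infty}\Prob(L_n\le\gamma_{1,n})\ge1-\beta
\]
along every admissible sequence. It may depend on the scheme and on $\mathcal Q$, $\Gamma_1$ and $\Gamma_2$. Honest upper limits $U_n$ are defined in the same way.

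\begin{theorem}\label{TH2}
\textup{(Confidence limits)} Let $\mathcal Q$ be a compact convex class satisfying \textup{(H)}, in either scheme. Then $e_L$ is positive and lower semicontinuous on $\Gamma_1\times\Gamma_2$.

$(i)$ If $L_n$ is honest, then along every reference sequence with $\gamma_1$ interior to $\Gamma_1$,
\[
\limsup_{n\to\infty}\Prob\Big(\sqrt{p\,e_Lk}\,\log\frac{\gamma_1}{L_n}\le x\Big)\le\Phi(x-z),\qquad x>0 .
\]

$(ii)$ Let $e$ be continuous on $\Gamma_1\times\Gamma_2$, with $0<e<e_L$. There is an honest $L_n$ such that $\log(\gamma_{1,n}/L_n)=O_{\Prob}(k^{-1/2}+\eta_n)$ along every admissible sequence. If $\eta_n=o(k^{-1/2})$ and $\gamma_1$ is interior to $\Gamma_1$, then
\[
\sqrt{p\,e'k}\,\log\frac{\gamma_{1,n}}{L_n}\tod\mathcal N(z,1)\qquad\text{for some }e'>e(\gamma_1,\gamma_2).
\]

The same statements hold for upper limits, with $e_U$ and $\log(U_n/\gamma_{1,n})$.
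\end{theorem}

The ordinary limit based on the adapted Hill estimator corresponds to $e'=1$. By lower semicontinuity, $e$ can be taken arbitrarily close to $e_L$ at any given point. Hence $e_L$ is the supremum of the clean-data efficiencies of honest lower limits. Only the concealed contaminants affect it.

\begin{theorem}\label{TH3}
\textup{(Exact efficiency)}

$(i)$ For $\mathcal Q=\mathcal P(\gamma_0)$, in either scheme, $e_U=1$ and
\[
e_L=\begin{cases}1,&\rho\ge1/2,\\[2pt] \rho^2/(1-\rho)^2,&\rho<1/2.\end{cases}
\]

$(ii)$ For $\mathcal Q=\mathcal S(\gamma_0)$, in either scheme, $e_L=1$ if and only if $\rho\ge1/2$. In that case $e_U=1$ as well.

$(iii)$ If $p\le1/2$, then $e_L=e_U=1$ for every post-censoring class satisfying \textup{(H)}.
\end{theorem}

For gross outliers before censoring, $\rho=p$ and $e_L=\min\{1,p/(1-p)\}^2$. Thus the value $p=1/2$, which is no obstacle to efficient estimation from clean data, is an information boundary for robust inference. Below it, even infinitely large outliers are so well hidden among the censored records that no procedure can guard against them without loss.

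Some restriction on the contaminant is needed. A Pareto law is itself a contaminated version of every lighter Pareto law, so honesty against all contaminants would rule out consistent lower limits.

\section{\textbf{Numerical illustration}}\label{sec4}

Table \ref{tab} evaluates Theorem \ref{TH3}$(i)$ at the four parameter settings simulated by \citet{GNM}, with $\gamma_0=\gamma_c$. The entries come from the formula, not from Monte Carlo experiments. All four settings lie below the threshold before censoring and above it after censoring.

\begin{table}[h]\centering
\begin{tabular}{ccc|cc|cc}
&&&\multicolumn{2}{c|}{before censoring}&\multicolumn{2}{c}{after censoring}\\
$\gamma_1$&$\gamma_0$&$p$&$\rho$&$e_L$&$\rho$&$e_L$\\\hline
0.3&0.6&0.55&0.275&0.144&0.725&1\\
0.3&0.6&0.70&0.350&0.290&0.650&1\\
0.5&0.8&0.55&0.206&0.068&0.656&1\\
0.5&0.8&0.70&0.263&0.127&0.563&1
\end{tabular}\medskip
\caption{Optimal efficiency of honest lower confidence limits.}\label{tab}
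\end{table}

The same authors report $\widehat p=0.76$ for insurance losses and $\widehat p=0.29$ for AIDS survival times. At $p=0.76$, full efficiency requires a ratio $\gamma_0/\gamma_1$ of at least $2p/(2p-1)\approx2.92$ before censoring, and at least $2p=1.52$ after it. At $p=0.29$, the efficiency is below $0.17$ before censoring and equals $1$ after it, whatever $\gamma_0$ is.

\section{\textbf{Conclusion}}\label{sec5}

Under heavier-tailed Pareto-type contamination, efficiency and robustness are compatible above the threshold $\rho=1/2$ and incompatible below it. The results cover every $p\in(0,1)$. Contamination after censoring is a well-posed problem, and for the Pareto class it is the cheaper one to guard against, although a given $\epsilon$ then puts more outliers among the exceedances.

Several limitations remain. The results are asymptotic and use deterministic thresholds with negligible bias. Theorem \ref{TH1} leaves open the case $\rho=1/2$ and the best value of $c$. For fixed $\epsilon>0$ and a fixed heavier-tailed $F_c$, the outliers eventually make up almost all exceedances. Our confidence limits then remain valid, but they are not consistent.

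\section{\textbf{Proofs}}\label{sec6}

Estimators are defined arbitrarily when $N=0$ or a denominator vanishes. The letter $K$ denotes constants that do not depend on $n$ or $m$.

\subsection{Proof of Theorem \ref{TH1}$(i)$}\mbox{}

\step{Step 1: Construction of the weight.}
Choose $x_1,x_2$ and $\iota>1$ with
\[
\iota(1-\rho_0)\le x_1<x_2<1/(2\iota).
\]
We use the Bernstein--Walsh theorem \citep[Theorem 6.3.1]{Ransford}. It states that a function holomorphic near a compact set with connected complement is approximated on that set, by polynomials of degree less than $m$, with an error that decreases geometrically in $m$.

The disc $\{|y|\le e^{-x_2}\}$ and the segment $[e^{-x_1},1]$ are disjoint, and their union has connected complement. Take the function equal to $1/(1-y)$ near the disc and to $0$ near the segment. We obtain $b\in(0,1)$ and polynomials $V_m(y)=\sum_{j<m}v_jy^j$ such that
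\begin{equation}\label{V}
\Big|V_m(y)-\frac1{1-y}\Big|\le Kb^m\ \text{ on the disc},\qquad |V_m(y)|\le Kb^m\ \text{ on the segment}.
\end{equation}
By symmetry the coefficients can be taken real. Put $v_j:=0$ for $j\ge m$. Cauchy's estimates give
\begin{equation}\label{coef}
|v_j-1|\le Kb^me^{x_2j},\qquad j\ge0 .
\end{equation}

Let $\widehat a$ be $(\log2)/\mathrm{median}(T_1,\dots,T_N)$, rounded on the logarithmic scale to the nearest integer power of $\iota$. Define
\[
m:=\Big\lceil\frac\zeta2\log N\Big\rceil,\qquad \widehat w(t):=v_{\lfloor\widehat at\rfloor},\qquad
\widehat\gamma:=\widehat\gamma_{\widehat w},\qquad c:=\frac\zeta4\min\Big\{1,\log\frac1b\Big\}.
\]

Since $c\le1/8$, we have $\eta_n\to0$. Hence $N/k\to1$ in probability, and we argue conditionally on $N\sim k$. The sample median tends to $(\log2)/a$. With probability tending to one, $\widehat a$ therefore lies in the finite set of integer powers $a'$ of $\iota$ with $a/\iota\le a'\le\iota a$. Fix such an $a'$, and put $w(t):=v_{\lfloor a't\rfloor}$ and $\psi:=\psi_{w,\theta_n}$.

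\step{Step 2: The mean of $\psi$ is negligible.}
By \eqref{coef}, the supremum, total variation and $L^1$ norm of $w$ are $O(e^{m/2})=O(k^{\zeta/4})$. Lemma \ref{L1} gives
\[
\int\psi\,dP_n=O(k^{\zeta/4}k^{-1/2-\zeta})=o(k^{-1/2}).
\]
For $0\le s\le(1-\rho)a$ we have $s/a'\le x_1$. By \eqref{V},
\[
\Big|\int_0^\infty w(t)e^{-st}dt\Big|=|V_m(e^{-s/a'})|\int_0^{1/a'}e^{-st}dt\le Kb^m=O(k^{-2c}).
\]
By \eqref{res} and \eqref{comp}, used with $\theta_n$, it follows that $\int\psi\,dR=O(k^{-2c})$ uniformly over $R\in\mathcal R_\mu$.

Consider a function on $E$ that is constant for large $t$, and whose supremum and total variations in $t$ are at most $B$. By integration by parts, its integrals under two laws differ by at most $KB$ times their Kolmogorov distance. Thus $\int\psi\,dR_n=O(k^{-2c}+k^{-3\zeta/4})=O(k^{-2c})$, and
\begin{equation}\label{mean}
\sqrt k\int\psi\,d\Pi_n=o(1)+O(\sqrt k\,\eta_nk^{-2c})=o(1).
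\end{equation}

\step{Step 3: The fluctuations are those of the constant weight.}
Put $w^\circ:=\mathbb I_{[0,m)}$ and $\psi^\circ:=\psi_{w^\circ,\theta_n}$. By $\zeta$-regularity and integration by parts, the Kolmogorov distance from $\Pi_n$ to $P_{\theta_n,\mu}$ is $O(k^{-\zeta}+\eta_n)=o(k^{-\zeta/2})$. The functions $W$, $\psi^\circ$, $(\psi^\circ)^2$ and $(\psi-\psi^\circ)^2$ have suprema and variations $O(k^{\zeta/2})$. Their integrals under these two laws therefore differ by $o(1)$.

By \eqref{coef}, $|w(t)-1|\le Kb^me^{x_2a't}$, and $2x_2a'<a$. Hence both $w$ and $w^\circ$ tend to $1$ in $L^2(e^{-(\theta_n+\mu)t}dt)$. Lemma \ref{L1} now yields
\[
\int(\psi-\psi^\circ)^2d\Pi_n\to0,\qquad \mathrm{Var}_{\Pi_n}(\psi^\circ)\to p,\qquad \int W\,d\Pi_n\to\frac1a .
\]
Also $\sup W^2/N\to0$, so $\theta_nN^{-1}\sum_iW(T_i)\to p$ in probability. Combining these facts with \eqref{lin} and \eqref{mean}, we get
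\[
\sqrt k\Big(\frac{\gamma_{1,n}}{\widehat\gamma_w}-1\Big)=\frac1{p\sqrt N}\sum_{i=1}^N\Big\{\psi^\circ(T_i,\delta_i)-\int\psi^\circ d\Pi_n\Big\}+o_{\Prob}(1).
\]
The leading term does not depend on $a'$, so the expansion holds for $\widehat\gamma$. Since $\psi^\circ=O(\log k)$, Lindeberg's theorem gives the limit $\mathcal N(0,1/p)$, and the assertion follows.\qed

\subsection{Proof of Theorem \ref{TH1}$(ii)$}\mbox{}

\step{Step 1: Contamination scores approximate the tail index score.}
Write $P:=P_{\theta,\mu}$, $\ell:=\psi_{1,\theta}=\delta-\theta T$ and $D_R:=dR/dP-1$. Since $\rho<1/2$ and $\kappa_0>0$, the exponents $s$ in \eqref{comp} fill a nondegenerate interval $I\subset(a/2,a)$ on which $\kappa>0$.

The functions $e^{(a-s)t}$, $s\in I$, span a dense subspace of $L^2(\nu)$. Indeed, if $\varphi$ is orthogonal to all of them, its Laplace transform is analytic on $\{\mathrm{Re}\,s>a/2\}$ and vanishes on $I$. Hence $\varphi=0$.

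Before censoring, a component of rate $\kappa$ has $dR/dP=(\kappa/\theta)^\delta e^{(\theta-\kappa)t}$. Thus $D_R=\psi_{g,\theta}$ with $g(t)=-(1-\kappa/\theta)e^{(a-s)t}$. By the isometry in Lemma \ref{L1}, $\ell$ lies in the closed span of these $D_R$ in $L^2(P)$.

After censoring, the components with $\pi=j\in\{0,1\}$ have $dR/dP$ proportional to $e^{(a-s)t}\mathbb I_{\{\delta=j\}}$. These functions span a dense subspace of $L^2(P)$. Centering them gives the same conclusion, because $\int\ell\,dP=0$.

Fix $h>0$. Approximate $-h\ell$ by a finite linear combination of the $D_R$, and group the positive and the negative coefficients. By convexity, this gives $\lambda_0,\lambda_1\ge0$ and $R^0,R^1\in\mathcal R_\mu$ with
\[
\|h\ell+\lambda_1D_{R^1}-\lambda_0D_{R^0}\|_{L^2(P)}\le1/h .
\]

\step{Step 2: Two indistinguishable models.}
Take a reference sequence with $k_0$ expected exceedances. Put $\theta^0:=\theta$, $\theta^1:=\theta(1+h/\sqrt{k_0})$ and
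\[
\Pi^j:=\Big(1-\frac{\lambda_j}{\sqrt{k_0}}\Big)P_{\theta^j,\mu}+\frac{\lambda_j}{\sqrt{k_0}}R^j,\qquad j=0,1 .
\]
By Lemma \ref{L3}, these are the exceedance laws of two models whose records have the same law on $\{Z\le u_n\}$.

We have $dP_{\theta^1,\mu}/dP=(1+h/\sqrt{k_0})^\delta e^{-\theta hT/\sqrt{k_0}}$. By dominated convergence,
\[
\sqrt{k_0}\,\frac{d(\Pi^1-\Pi^0)}{dP}\to h\ell+\lambda_1D_{R^1}-\lambda_0D_{R^0}\qquad\text{in }L^2(P).
\]
Eventually $d\Pi^0/dP\ge1/2$, so $\limsup k_0\,\chi^2(\Pi^1,\Pi^0)\le2/h^2$. The $\chi^2$ divergence between the laws of the full samples is at most $\exp\{k_0\chi^2(\Pi^1,\Pi^0)\}-1$.

Now let $h\to\infty$ with $n$, so slowly that this divergence tends to $0$, that $\lambda_j\le M_n$, and that $(h+\lambda_j)/\sqrt{k_0}\to0$. The two tail indices differ by $(1+o(1))\gamma_1h/\sqrt{k_0}$. For any estimator, the two probabilities of an error larger than $\gamma_1h/(3\sqrt k)$ then sum to at least $1-o(1)$. For each $n$, choose the model with the larger probability. The remainders in (A2) vanish and $R_n\in\mathcal R_\mu$, so the resulting sequence is $\zeta$-regular for every $\zeta$.\qed

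\subsection{Proof of Theorem \ref{TH2}}

We treat lower limits. For upper limits, replace $\sigma_R$ by $-\sigma_R$ in Lemma \ref{L2}, $h$ by $-h$ in the tail index of Step 1, and $z$ by $-z$ and $\min\Gamma_1$ by $\max\Gamma_1$ in the definition of the limit.

We index the parameters by $\vartheta=(\theta,\mu)$, which ranges over a compact rectangle. Positivity and lower semicontinuity of $e_L$ are proved in Lemma \ref{L2}.

\step{Step 1: The lower bound.}
Let $R$ be concealed, $\lambda\ge0$ and $h>x/\sqrt{pe_L}$. If no law is concealed, take $\lambda=0$. Lemma \ref{L4}, with $h\lambda$ in place of $\lambda$, gives an admissible sequence with $\gamma_{1,n}=\gamma_1/(1+h/\sqrt k)$. Its log-likelihood ratio to the reference sequence tends to $\mathcal N(-v^2/2,v^2)$, where $v=h\|1+\lambda g_R\|$.

By honesty, the event $\{L_n>\gamma_{1,n}\}$ has probability at most $\beta+o(1)$ under this sequence. By the Neyman--Pearson lemma and Le Cam's third lemma \citep[Chapter 6]{vdV98}, its probability under the reference sequence is at most $\Phi(v-z)+o(1)$. For large $n$, it contains the event in $(i)$. Let $h$ decrease to $x/\sqrt{pe_L}$ and take the infimum over $\lambda$ and $R$. This proves $(i)$.

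\step{Step 2: Construction of $L_n$.}
By Lemma \ref{L2}, continuity of $e$ and compactness, there are a finite open cover $(O_i)$ of the rectangle and weights $w_i\in C_c^1[0,\infty)$ such that, for every $\vartheta\in O_i$,
\begin{equation}\label{cover}
\langle w_i,1\rangle>\sqrt{p\,e}\,\|w_i\|\qquad\text{and}\qquad\min_{R\in\mathcal R_\mu}\int\psi_{w_i,\theta}\,dR>0 .
\end{equation}
Let $(\chi_i)$ be a continuous partition of unity with $\mathrm{supp}\,\chi_i\subset O_i$. Choose $d_1>0$ such that every parameter within $d_1$ of $\mathrm{supp}\,\chi_i$ lies in $O_i$. Put
\[
w_\vartheta:=\sum_i\chi_i(\vartheta)w_i,\qquad \omega(\vartheta):=\frac{\|w_\vartheta\|}{\langle w_\vartheta,1\rangle},
\]
where the norm and inner product are taken at $\vartheta$. The function $\omega$ is continuous. By \eqref{cover} and the triangle inequality, $e':=1/(p\omega^2)>e$.

Let $d$ metrize weak convergence on $E$. We claim that there is $d_0>0$ such that, for all $\vartheta,\vartheta'$, $\eta\in[0,1]$ and $R\in\mathcal R_\mu$,
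\begin{equation}\label{gate}
d\big((1-\eta)P_\vartheta+\eta R,\ P_{\vartheta'}\big)\le2d_0\quad\Longrightarrow\quad|\vartheta-\vartheta'|<d_1 .
\end{equation}
Otherwise compactness gives $P_{\vartheta'}=(1-\eta)P_\vartheta+\eta R$ with $\vartheta'\ne\vartheta$. Then $\eta>0$ and $\ov R(t)\le e^{-(\theta'+\mu')t}/\eta$. After censoring, this contradicts (H). Before censoring, the mixture has censoring hazard $\mu$, so $\mu'=\mu$. The latent survival function $e^{\mu t}\ov R(t)$ is then $O(e^{-\theta't})$, which again contradicts (H).

Let $\widehat\Pi$ be the empirical law of the exceedances, and let $\widehat\vartheta$ be a measurable minimizer of $d(\widehat\Pi,P_\vartheta)$. Put $\widehat w:=w_{\widehat\vartheta}$. Let $A_n$ be the event that $d(\widehat\Pi,P_{\widehat\vartheta})\le d_0$ and that both sums defining $\widehat\gamma_{\widehat w}$ are positive. On $A_n$, let $L_n$ be the point of $\Gamma_1$ nearest to
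\[
\widehat\gamma_{\widehat w}\,\exp\big\{-z\,\omega(\widehat\vartheta)/\sqrt N\big\}.
\]
Off $A_n$, put $L_n:=\min\Gamma_1$.

It suffices to verify the assertions along subsequences on which $\eta_n\to\eta\in[0,1]$ and $R_n\to R\in\mathcal R_\mu$. There $N\to\infty$ and $\widehat\Pi\to(1-\eta)P_\vartheta+\eta R$ in probability.

\step{Step 3: The case $\eta>0$.}
Off $A_n$ the limit covers $\gamma_{1,n}$. On $A_n$, apart from an event of vanishing probability, \eqref{gate} shows that $\vartheta\in O_i$ whenever $\chi_i(\widehat\vartheta)>0$. For every $i$ with $\vartheta\in O_i$,
\[
\int\psi_{w_i,\theta_n}\,d\widehat\Pi\ \to\ \eta\int\psi_{w_i,\theta}\,dR>0\qquad\text{in probability}.
\]
The primitives of the $w_i$ are bounded. By \eqref{lin}, $\gamma_{1,n}/\widehat\gamma_{\widehat w}-1$ then exceeds a positive constant, so $L_n\le\gamma_{1,n}$. The coverage probability therefore tends to one. The rate statement holds because $L_n\in\Gamma_1$.

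\step{Step 4: The case $\eta=0$.}
Now $\widehat\vartheta\to\vartheta$ and $N/k\to1$ in probability, and $\Prob(A_n)\to1$. With probability tending to one, only indices with $\vartheta\in O_i$ enter $\widehat w$. For these, Lemma \ref{L1}, (A2) and \eqref{cover} give
\[
\int\psi_{w_i,\theta_n}\,d\Pi_n=o(k^{-1/2})+\eta_nb_{i,n},\qquad b_{i,n}\to\int\psi_{w_i,\theta}\,dR>0 .
\]
The finitely many centered sums of the bounded functions $\psi_{w_i,\theta_n}$, divided by $\sqrt N$, are jointly asymptotically normal with covariances $\langle w_i,w_j\rangle$. Also $\theta_nN^{-1}\sum_l\widehat W(T_l)\to\langle w_\vartheta,1\rangle$ in probability, where $\widehat W$ is the primitive of $\widehat w$. By \eqref{lin} and Slutsky's lemma,
\[
\sqrt k\Big(\frac{\gamma_{1,n}}{\widehat\gamma_{\widehat w}}-1\Big)=\omega(\vartheta)\,\xi_n+B_n,
\]
where $\xi_n\tod\mathcal N(0,1)$, $\Prob(B_n\ge0)\to1$ and $B_n=O_{\Prob}(\sqrt k\,\eta_n)$.

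A nonnegative $B_n$ can only decrease $L_n$. The coverage probability is therefore at least $\Prob(\xi_n\ge-z)+o(1)=1-\beta+o(1)$. The same expansion gives the rate $k^{-1/2}+\eta_n$. If $\sqrt k\,\eta_n\to0$ and $\gamma_1$ is interior, it gives the stated limit law.\qed

\subsection{Proof of Theorem \ref{TH3}}\mbox{}

\step{Step 1: The Pareto class.}
By \eqref{comp}, every $R\in\mathcal R_\mu$ has $\sigma_R=g\nu$ with
\[
g(t)=-\int_{[\rho,1]}e^{yat}\,M(dy)
\]
for a nonzero positive measure $M$. A point mass at $\rho$ occurs among these measures. Since $g<0$, we have $e_U=1$. If $M$ charges $[1/2,1]$, then $g\notin L^2(\nu)$. Hence no law is concealed when $\rho\ge1/2$.

Suppose that $\rho<1/2$, and put $f(t):=1-\frac{1-2\rho}{1-\rho}e^{\rho at}$. For $y<1/2$,
\[
\frac1p\langle f,e^{yat}\rangle=\frac1{1-y}-\frac{1-2\rho}{(1-\rho)(1-\rho-y)}=\frac{\rho(\rho-y)}{(1-y)(1-\rho)(1-\rho-y)} .
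\]
This vanishes at $y=\rho$, so $\|f\|^2=\langle f,1\rangle=p\rho^2/(1-\rho)^2$. It is nonpositive for $\rho\le y<1/2$, so $\langle f,g_R\rangle\ge0$ for every concealed $R$. Therefore
\[
\|1+\lambda g_R\|\ge\frac{\langle f,1+\lambda g_R\rangle}{\|f\|}\ge\|f\|,\qquad\lambda\ge0 .
\]
Since $f$ itself has the form $1+\lambda g_R$, this proves $(i)$.

\step{Step 2: Concealed laws have light tails.}
Let $R$ be concealed, and put $\varphi(t):=e^{-at/2}|g_R(t)|$, which lies in $L^2(dt)$. By the Cauchy--Schwarz inequality, $\int_0^te^{rv}\varphi(v)\,dv$ is $o(e^{rt})$ for $r>0$ and $O(\sqrt t)$ for $r\le0$.

Before censoring, $R^{(0)}(dt)=\mu\ov R\,dt$, so $d\ov R=-a\ov R\,dt-\sigma_R$. Hence
\[
e^{at}\ov R(t)=1-\theta\int_0^tg_R(v)\,dv=o(e^{at/2}).
\]
After censoring, $d\ov R\le-R^{(1)}=-\theta\ov R\,dt-\sigma_R$. Hence
\[
e^{\theta t}\ov R(t)\le1+\theta\int_0^te^{(\theta-a/2)v}\varphi(v)\,dv .
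\]
If $p\le1/2$, that is $\theta\le a/2$, the last bound gives $\ov R(t)=O(\sqrt t\,e^{-\theta t})$ as $t\to\infty$. This contradicts (H), and $(iii)$ follows.

In all remaining cases $\ov R(t)=o(e^{-at/2})$. For the class $\mathcal S(\gamma_0)$ we have $\ov R(t)\ge e^{-(1-\rho)at}$, so no law is concealed when $\rho\ge1/2$. When $\rho<1/2$, the inclusion $\mathcal P(\gamma_0)\subset\mathcal S(\gamma_0)$ and $(i)$ give $e_L<1$. This proves $(ii)$.\qed

\section{\textbf{Appendix A: Instrumental results}}

\begin{lemma}\label{L1}
For $w\in L^2(\nu)$, we have $\int\psi_{w,\theta}\,dP_{\theta,\mu}=0$ and $\int\psi_{w,\theta}^2\,dP_{\theta,\mu}=\|w\|^2$.

Suppose that $w$ vanishes outside $[0,t_0]$, and that its supremum, total variation and $L^1$ norm are at most $B$. Then
\[
\Big|\int\psi_{w,\theta_n}\,dP_n\Big|\le KB\sup_{t\le t_0}|\Delta_n(t)|,
\]
where $\Delta_n$ is the first remainder in \textup{(A2)}.
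\end{lemma}

\begin{proof}
Let $w$ be bounded with compact support. The mean vanishes by \eqref{res}. Under $P_{\theta,\mu}$ we have $\mathbf E\,W(T)^2=\int2wWe^{-at}dt$. In the expansion of $(\delta w-\theta W)^2$, the last two terms therefore cancel in expectation, leaving $\|w\|^2$. Convergence in $L^2(\nu)$ implies pointwise convergence of the primitives, so both identities extend to $L^2(\nu)$.

Let $\ov G_u(t):=\ov G_n(u_ne^t)/\ov G_n(u_n)$. By \eqref{res},
\[
\int\psi_{w,\theta_n}\,dP_n=-\int w\,\ov G_u\,(d\Delta_n+\theta_n\Delta_n\,dt).
\]
Here $\Delta_n$ is continuous, $\Delta_n(0)=0$, and $w\ov G_u$ has total variation at most $2B$. Integration by parts gives the bound.
\end{proof}

\begin{lemma}\label{L2}
Assume \textup{(H)}. Then $e_L$ is positive and lower semicontinuous. If $0<e<e_L$ at a parameter point, there is $w\in C_c^1[0,\infty)$ such that, on a neighborhood of that point,
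\begin{equation}\label{dual}
\langle w,1\rangle>\sqrt{pe}\,\|w\|\qquad\text{and}\qquad\min_{R\in\mathcal R_\mu}\int w\,d\sigma_R>0 .
\end{equation}
\end{lemma}

\begin{proof}
Give the signed Radon measures on $[0,\infty)$ the weak topology induced by $C_c^1[0,\infty)$. For such weights $\psi_{w,\theta}$ is continuous on $E$. By \eqref{res}, the set $\Sigma:=\{\sigma_R:R\in\mathcal R_\mu\}$ is therefore compact and convex.

It contains no multiple of $\nu$, including zero. Suppose that $\sigma_R=r\nu$. By the two relations for $d\ov R$ in Step 2 of the proof of Theorem \ref{TH3}, we have $e^{\mu t}\ov R(t)=(1-r\theta t)e^{-\theta t}$ before censoring, and $e^{\theta t}\ov R(t)\le1+|r|\theta/\mu$ after censoring. Both contradict (H).

By the Hahn--Banach theorem, there is $w_0$ with $\int w_0\,d\sigma\ge1$ on $\Sigma$. The cone $\mathcal C:=\{\lambda\sigma:\lambda\ge0,\ \sigma\in\Sigma\}$ is closed, because $w_0$ bounds the multipliers along a convergent net and $\Sigma$ is compact. If $e_L=0$, then $-\nu$ lies in the closure of $\mathcal C$, hence in $\mathcal C$. This has just been excluded, so $e_L>0$.

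The set $\mathcal B:=\{(f-1)\nu:\|f\|\le\sqrt{pe}\}$ is compact and convex. By \eqref{eff}, it is disjoint from $\mathcal C$. Strict separation gives $w_1\in C_c^1[0,\infty)$ whose integral is nonnegative on $\mathcal C$ and negative on $\mathcal B$. The latter property reads $\sqrt{pe}\,\|w_1\|<\langle w_1,1\rangle$. Adding a small positive multiple of $w_0$ gives \eqref{dual} at the given point.

The set of pairs $(\mu,R)$ with $R\in\mathcal R_\mu$ is compact, and $\int\psi_{w,\theta}\,dR$ is continuous in $(\theta,R)$. Hence \eqref{dual} persists on a neighborhood. There, for $\lambda\ge0$ and concealed $R$,
\[
\sqrt{pe}\,\|w\|<\langle w,1\rangle\le\langle w,1+\lambda g_R\rangle\le\|w\|\,\|1+\lambda g_R\| .
\]
Thus $e_L\ge e$ on the neighborhood, which proves lower semicontinuity.
\end{proof}

\begin{lemma}\label{L3}
Let $(F^\circ,G^\circ)$ be a member of a reference sequence, with $k_0$ expected exceedances, and let $0\le\eta<1$. Let $P$ and $R$ be laws with densities on $[0,\infty)\times\{0,1\}$. Suppose that $\ov P>0$ and that the two hazards of $P$ are eventually equal to $\theta'$ and $\mu$. Before censoring, suppose also that $P$ and $R$ have censoring hazard $\mu$.

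Then there is a model with tail indices $1/\theta'$ and $1/\mu$ in which
\[
(P_n,R_n,\eta_n,k)=(P,R,\eta,(1-\eta)k_0),
\]
and whose records have the reference law on $\{Z\le u_n\}$.
\end{lemma}

\begin{proof}
Before censoring, take $G_n=G^\circ$ and $\epsilon_n=\eta\ov F^\circ(u_n)$. On $(0,u_n]$ put $F_n=F^\circ/(1-\epsilon_n)$ and $F_{c,n}=0$. Give the log-excesses of $F_n$ and $F_{c,n}$ the survival functions $e^{\mu t}\ov P(t)$ and $e^{\mu t}\ov R(t)$.

After censoring, take $\epsilon_n=\eta k_0/n$, and let every outlier exceed $u_n$, with exceedance law $R$. On $\{Z\le u_n\}$, give the clean records the reference law divided by $1-\epsilon_n$. Give their remaining mass the exceedance law $P$. This law has continuous sub-distribution functions $H^{(1)},H^{(0)}$ and a positive survival function $\ov H$. It is generated by independent censoring with cumulative hazards $\int dH^{(1)}/\ov H$ and $\int dH^{(0)}/\ov H$ \citep{Tsiatis}, and these define $F_n$ and $G_n$.
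\end{proof}

\begin{lemma}\label{L4}
Take a reference sequence with $k$ expected exceedances and $\gamma_1$ interior to $\Gamma_1$. Let $h\in\mathbb R$ and $\lambda\ge0$, and let $R$ be concealed if $\lambda>0$. There is an admissible sequence with $\theta_n=\theta(1+h/\sqrt k)$ whose log-likelihood ratio to the reference sequence tends, under the latter, to $\mathcal N(-v^2/2,v^2)$, where $v=\|h+\lambda g_R\|$.
\end{lemma}

\begin{proof}
If $\lambda=0$, omit the contaminant in what follows.

We first smooth $R$. Draw $V$ uniformly on $(0,1/m)$ and, independently, a record from $P_{\theta,\mu}$. Keep this record if its value is at most $V$. Otherwise replace it by $(V+T,\delta)$, with an independent $(T,\delta)\sim R$. The resulting law $S_m$ has bounded densities on $[0,\infty)\times\{0,1\}$, and $S_m\to R$ weakly. It has censoring hazard $\mu$ if $R$ has. Conditioning on $V$ shows that its residual measure is $g_m\nu$, where
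\[
g_m(t)=m\int_0^{1/m}g_R(t-y)\,dy\qquad(g_R=0\text{ on the negative axis}).
\]
The function $g_m$ is locally bounded. By continuity of translations, $g_m\mathbb I_{[0,m]}\to g_R$ in $L^2(\nu)$.

Fix $m$, and put $\eta:=\lambda/\sqrt k$ and $f_m:=h+\lambda g_m\mathbb I_{[0,m]}$. Let $R_n$ agree with $S_m$ on $[0,m]$ and have hazards $\theta_n$ and $\mu$ afterwards. Let $\Pi_n$ have failure hazard $\theta(1+f_m/\sqrt k)$ and censoring hazard $\mu$. For large $n$,
\[
P_n:=\frac{\Pi_n-\eta R_n}{1-\eta}
\]
is a probability law with positive densities. Beyond $m$ its hazards are $\theta_n$ and $\mu$. On $[0,m]$ its failure hazard equals
\[
\theta_n+\eta\,\frac{\theta g_m(t)\{\ov\Pi_n(t)-e^{-at}\}+(\theta_n-\theta)\ov S_m(t)}{\ov\Pi_n(t)-\eta\ov S_m(t)}=\theta_n+O(1/k).
\]
Its censoring hazard is $\mu+O(k^{-1/2})$, and is exactly $\mu$ in the pre-censoring scheme. Lemma \ref{L3} turns $(P_n,R_n,\eta)$ into a model that satisfies (A1) and (A2), the latter uniformly in $t$.

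The log-likelihood ratio of this model to the reference model is
\begin{align*}
&\sum_{i=1}^N\Big\{\delta_i\log\Big(1+\frac{f_m(T_i)}{\sqrt k}\Big)-\frac\theta{\sqrt k}\int_0^{T_i}f_m\Big\}\\
&\qquad=\frac1{\sqrt k}\sum_{i=1}^N\psi_{f_m,\theta}(T_i,\delta_i)-\frac1{2k}\sum_{i=1}^N\delta_if_m(T_i)^2+o_{\Prob}(1).
\end{align*}
By Lemma \ref{L1}, it tends to $\mathcal N(-\|f_m\|^2/2,\|f_m\|^2)$.

Finally, let $m=m_n\to\infty$ slowly enough to preserve (A1), (A2) and this normal approximation. Then $\|f_m\|\to v$ and $R_n\to R$, so (A3) holds as well.
\end{proof}

\end{document}
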